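\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{example}{Example}
\newcommand{\R}{\mathcal{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{The Price of an Unknown Access Degree in Multi-access Coded Caching with Uncoded Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider multi-access coded caching with $K$ users, $N\ge K$ files and $K$ caches of normalized size $\gamma=k/K$, where $k\ge2$ is an integer and every user reads $z$ cyclically consecutive caches. The placement in ``An Improved Multi-access Coded Caching with Uncoded Placement'' by S. Sasi and B. S. Rajan does not depend on $z$, whereas the known order-optimal placement does. We ask how much rate must be lost when the caches are filled knowing only that $z_1\le z\le z_2$, where $z_2<1/\gamma$. Under uncoded placement and arbitrary delivery, we determine the smallest worst-case multiplicative loss up to an absolute constant factor. When $z_2\le 1/\gamma-1$, it is of order $\min\{k,(\frac{1-z_1\gamma}{1-z_2\gamma})^{2/3}\}$. The exponent $2/3$ is achieved by a new placement, while each of the usual separated placements has exponent at least $1$. We also show that, for $\gcd(k,K)=1$ and $k\le K^{2/5}$, the scheme of Sasi and Rajan has an order-optimal worst-case loss over its range of access degrees.
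\end{abstract}

\section{Introduction}
\label{sec1}
Coded caching \cite{MN} fills caches before the demands are known, in such a way that a single broadcast symbol is later useful to many users. In the multi-access model of \cite{HKD} the caches lie on a ring, and each user reads $z$ consecutive caches. The number $z$ is called the access degree. The optimal rate of this model under uncoded placement is now known within a factor of two \cite{WWCC}. The placement that achieves this is designed for one value of $z$.

However, the access degree reflects the radio conditions at the time of delivery, and the caches are filled much earlier. The placement used by Sasi and Rajan \cite{SR} is attractive in this respect. It does not involve $z$, and it gives the full local caching gain for all access degrees at once. Its drawback is that, for small $z$, the coding gain is only about $2$, however many copies of the library the caches hold together. In this work we ask whether such a loss is unavoidable: how close can a single uncoded placement be to optimal for a whole range of access degrees?

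{\it Notations:} For integers $a\le b$, we write $[a,b]=\{a,\ldots,b\}$ and $[b]=[1,b]$. Half-open intervals are intervals of real numbers. We write $x_+=\max\{x,0\}$ and $f(x)=x_+(x_++1)/2$. The constants implied by $O(\cdot)$ and $\Theta(\cdot)$ are absolute. We use repeatedly that
\begin{equation}\label{eq:f}
\sum_{i\ge0}(x-i)_+\ge f(x),\qquad f(tx)\ge t^2f(x)\quad\text{for }0\le t\le1 .
\end{equation}
The first inequality holds because the sum is the linear interpolation of the convex function $f$ between the integers.

\subsection{Background and Preliminaries}
A server holds $N\ge K$ independent files $W^0,\ldots,W^{N-1}$ of unit size, each consisting of sufficiently many bits. There are $K$ caches $C_\alpha$ and $K$ users $U_\alpha$, with indices taken modulo $K$. Each cache holds $N\gamma$ units, where $\gamma=k/K$ and $k\in[2,K-1]$. These assumptions apply throughout. The system operates as follows.
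\begin{itemize}
\item An uncoded placement $\M$ copies bits of the files into the caches. Different files may be placed differently.
\item The access degree $z$, which is common to all the users, and the demands are revealed. The user $U_\alpha$ reads $C_\alpha,\ldots,C_{\alpha+z-1}$ and demands $W^{d(\alpha)}$.
\item The server broadcasts a message with which every user can decode its file.
\end{itemize}
Let $\R_\M(z)$ be the infimum, over all delivery schemes, linear or not, of the message size for the worst demands. Let $\R^*(z)=\inf_\M\R_\M(z)$ be the optimal rate under uncoded placement when $z$ is known in advance. Put
\[
q=\frac1\gamma=\frac Kk,\qquad \Delta_z=q-z,\qquad z_{\max}=\lceil q\rceil-1 .
\]
We consider only $z\in[z_{\max}]$, since $\R^*(z)=0$ for larger $z$. The \emph{loss} of $\M$ at $z$ is $\R_\M(z)/\R^*(z)$. The \emph{price} of the range $[z_1,z_2]$ is
\[
\mathcal P(z_1,z_2)=\inf_\M\ \max_{z\in[z_1,z_2]}\frac{\R_\M(z)}{\R^*(z)} .
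\]
The case $k=1$ is left out because one placement is then optimal for every $z$ \cite[Corollary 1]{WWCC}.

\subsection{Previous Results}
The \emph{$z$-separated placement} splits each file into equal sub-files, one for each set of $k$ caches with pairwise cyclic distances at least $z$. The rates $(K-kz)^2/K$ and $(K-kz)/(k+1)$ were achieved with it in \cite{RK} and \cite{CWLZC} respectively, and both were improved in \cite{RK2}. Wan, Wei, Cheng and Caire \cite[Theorem 1]{WWCC} proved that, for all positive integers $k,z$ with $kz\le K$, the optimal rate for this placement is
\begin{equation}\label{eq:wan}
\frac{(K-kz)(K-kz+k)}{K(k+1)}=\frac{2k}{k+1}\,\gamma f(\Delta_z).
\end{equation}
They also proved a general lower bound. Together these give
\begin{equation}\label{eq:bench}
\gamma f(\Delta_z)\le\R^*(z)\le2\gamma f(\Delta_z).
\end{equation}
The left inequality is also the case $m=1$ of Theorem \ref{thm2} below.

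The \emph{consecutive cyclic placement} $\M_{cyc}$ of \cite{SR} splits each file into $K$ sub-files and stores those with indices $k\alpha,\ldots,k\alpha+k-1 \pmod K$ in $C_\alpha$. The scheme of \cite{SR} extends the case $K-kz=1$ of \cite{SPE}, and its placement was studied further in \cite{WCW}. Every user lacks $K-kz$ indices, and every index is lacked by $K-kz$ users. So each user knows all but at most $(K-kz)^2$ of the requested sub-files. Sending that many parity symbols of an MDS code, as in \cite{BK,RK}, gives
\begin{equation}\label{eq:cycup}
\R_{\M_{cyc}}(z)\le\frac{(K-kz)^2}{K}=k\gamma\Delta_z^2\le2k\,\R^*(z).
\end{equation}
For $\gcd(k,K)=1$ and $z\ge2$, the XOR delivery of Sasi and Rajan satisfies the same bound \cite[Theorem 2]{SR}.

The closest result on an unknown access degree concerns another topology. Brunero and Elia \cite{BE} showed that, in generalized combinatorial multi-access networks, one fixed placement is optimal among uncoded placements regardless of how many caches the users read. To our knowledge, the question has not been studied for the ring.

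\subsection{Our Contributions}
All the results below concern uncoded placement in the model above.
\begin{itemize}
\item We determine $\mathcal P(z_1,z_2)$ within an absolute constant factor for all $1\le z_1<z_2\le z_{\max}$. In contrast with \cite{BE}, the price is unbounded. Its largest order is $\sqrt K$.
\item We prove a lower bound that links the rates of one placement at different access degrees. It shows that the scheme of \cite{SR} has an order-optimal worst-case loss over $[2,z_{\max}]$ when $\gcd(k,K)=1$ and $k\le K^{2/5}$.
\item We construct a placement whose worst-case loss can be smaller, by an unbounded factor, than that of $\M_{cyc}$ and of every separated placement.
\item We characterize the rates that are simultaneously achievable at any $n$ access degrees, within a factor $O(\min\{n,\log(4q)\})$.
\end{itemize}

Section \ref{sec2} states the main result and compares it with the earlier schemes. Section \ref{sec3} describes the new scheme, and Section \ref{sec4} concludes. The delivery scheme is verified in Appendix A. The lower bounds are proved in Appendices B and C.

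\section{Main Result}
\label{sec2}
\begin{thm}\label{thm1}
Let $N\ge K$, $k\in[2,K-1]$ and $1\le z_1<z_2\le z_{\max}$. Put $A=\Delta_{z_1}$, $\Lambda=\Delta_{z_2}(\Delta_{z_2}+1)$ and
\[
\Psi=\max\left\{\left(\frac{A^2}{\Lambda}\right)^{1/3},\ \left(\frac{A}{\Lambda}\right)^{1/2}\right\}.
\]
There is an absolute constant $C$ such that, under uncoded placement,
\[
\tfrac1{18}\min\{k,\Psi\}\le\mathcal P(z_1,z_2)\le C\min\{k,\Psi\}.
\]
\end{thm}

Theorem \ref{thm1} follows from the next two theorems. The number $\sigma$ in the first one measures how far the copies of a bit are from being equally spaced on the ring. Irregular spacing is costly when $z$ is large, and regular spacing is costly when $z$ is small.

\begin{thm}\label{thm2}
For every uncoded placement $\M$ there is a number $\sigma$, with $0\le\sigma\le q$, such that for all $z\in[z_{\max}]$ and $m\in[k]$,
\begin{align}
\R_\M(z)&\ge\gamma f(\sigma),\label{eq:lb1}\\
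\R_\M(z)&\ge m\gamma f\big(\Delta_z-2(m-1)\sigma\big).\label{eq:lb2}
\end{align}
\end{thm}

\begin{thm}\label{thm3}
Let $0<s\le q/3$ and $D_1,\ldots,D_r\ge s$ be rational numbers, where $r\ge0$. There is an uncoded placement $\M$ such that for all $z\in[z_{\max}]$,
\begin{align}
\R_\M(z)&\le16\,\gamma f(s)&&\text{if }\Delta_z\le s,\label{eq:ub1}\\
\R_\M(z)&\le16\min\left\{k,\frac{19rD_j}{s}\right\}\gamma f(\Delta_z+3s)&&\text{if }j\in[r]\text{ and }\Delta_z\le D_j.\label{eq:ub2}
\end{align}
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm1}]
Since $A\ge\Delta_{z_2}+1$, we have $\Psi>1$. Let $s_0=A/\Psi$. Both $s_0^2/\Lambda$ and $s_0/\Lambda$ are at most $\Psi$, and one of them equals $\Psi$. Hence
\begin{equation}\label{eq:s0}
\Psi\le\frac{f(s_0)}{f(\Delta_{z_2})}\le2\Psi .
\end{equation}

{\it Lower bound:} Fix $\M$ and its $\sigma$. Suppose that $s>0$ and $s\ge\sigma$. The choice $m=\min\{k,\lceil\Delta_z/(6s)\rceil\}$ gives $2(m-1)\sigma\le\Delta_z/3$. So \eqref{eq:lb2} and \eqref{eq:f} give
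\begin{equation}\label{eq:lb3}
\R_\M(z)\ge\frac49\min\left\{k,\frac{\Delta_z}{6s}\right\}\gamma f(\Delta_z).
\end{equation}
If $\sigma\le s_0/3$, then by \eqref{eq:lb3} and \eqref{eq:bench} the loss at $z_1$ is at least $\frac29\min\{k,\Psi/2\}$. If $\sigma>s_0/3$, then by \eqref{eq:lb1}, \eqref{eq:bench} and \eqref{eq:s0} the loss at $z_2$ is at least $f(s_0/3)/(2f(\Delta_{z_2}))\ge\Psi/18$.

{\it Upper bound:} By \eqref{eq:cycup}, $\mathcal P(z_1,z_2)\le2k$. Next, apply Theorem \ref{thm3} with $r=1$, $D_1=A$ and a rational $s$ between $s_0/4$ and $s_0/3$. This is allowed because $s_0<A<q$. Let $z\in[z_1,z_2]$. If $\Delta_z\le s$, the loss at $z$ is at most $16f(s_0)/f(\Delta_{z_2})\le32\Psi$. If $\Delta_z>s$, then $f(\Delta_z+3s)\le16f(\Delta_z)$, and the loss is at most $16\cdot76\Psi\cdot16$. Thus $C=2\cdot10^4$ suffices.
\end{proof}

\begin{cor}\label{cor1}
In the setting of Theorem \ref{thm1}, $\mathcal P(z_1,z_2)=O(K^{1/2})$. If moreover $z_2\le q-1$, then
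\[
\mathcal P(z_1,z_2)=\Theta\left(\min\left\{k,\left(\frac{1-z_1\gamma}{1-z_2\gamma}\right)^{2/3}\right\}\right)=O(K^{2/5}).
\]
Neither exponent of $K$ can be lowered.
\end{cor}
\begin{proof}
We have $A\le q$ and $\Lambda\ge\Delta_{z_2}\ge1/k$, so $\Psi\le\max\{(K^2/k)^{1/3},K^{1/2}\}$. This is at most $K^{1/2}$ whenever $k\ge K^{1/2}$. Hence $\min\{k,\Psi\}\le K^{1/2}$. This order is attained by $K=k^2+1$, $z_1=1$, $z_2=k$.

If $\Delta_{z_2}\ge1$, then $A\Lambda\ge1$, so the first term of $\Psi$ is the larger one. Also $\Delta_{z_2}^2\le\Lambda\le2\Delta_{z_2}^2$, which gives the formula. The minimum is at most $\min\{k,q^{2/3}\}\le K^{2/5}$. This order is attained by $K=n^5$, $k=n^2$, $z_1=1$, $z_2=n^3-1$.
\end{proof}

\subsection{Comparison with the scheme in \cite{SR}}
Let $\gcd(k,K)=1$. If $U_\alpha$ is renamed $U_{k\alpha}$, the side information under $\M_{cyc}$ becomes that of the system with cache size $1/K$ and access degree $kz$. So \eqref{eq:wan} gives
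\begin{equation}\label{eq:cyc}
\R_{\M_{cyc}}(z)=\frac{(K-kz)(K-kz+1)}{2K}.
\end{equation}
By \eqref{eq:bench}, the loss of $\M_{cyc}$ is therefore at least $k/4$ at every $z<z_{\max}$, whatever the delivery. Our scheme improves on it when $k$ is large compared with $\Psi$. For small $k$, the next result shows that little improvement is possible.

\begin{cor}\label{cor2}
Let $\gcd(k,K)=1$.
\begin{itemize}
\item If $k\le K^{2/5}$ and $K\ge4k$, the worst-case loss of the scheme of \cite{SR} over $[2,z_{\max}]$ is at most $72\,\mathcal P(2,z_{\max})$.
\item If an uncoded placement $\M$ has loss at most $\rho$ at $z_{\max}$, then for all $z\in[z_{\max}]$,
\[
\R_\M(z)\ge\frac{\big((K-kz-4k^2\sqrt\rho\,)_+\big)^2}{2K}.
\]
In particular, $\R_\M(z)\ge(1-o(1))\R_{\M_{cyc}}(z)$ when $k^2\sqrt\rho=o(K-kz)$.
\end{itemize}
\end{cor}
\begin{proof}
Note that $\Delta_{z_{\max}}\le1$. In the first part, $A\ge q/2$ and $\Lambda\le2$, so $\Psi\ge q^{2/3}/2\ge k/2$. Hence $\mathcal P(2,z_{\max})\ge k/36$, while the loss of the scheme is at most $2k$. In the second part, \eqref{eq:lb1} and \eqref{eq:bench} give $f(\sigma)\le2\rho$, so $\sigma\le2\sqrt\rho$. Now take $m=k$ in \eqref{eq:lb2} and compare with \eqref{eq:cyc}.
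\end{proof}

The delivery in \cite{SR} has rate $(K-kz)/2$ when $kz<K/2$. Thus, for $k=o(\sqrt K)$ and $kz=o(K)$, its coding gain of $2$ is asymptotically the best possible for any uncoded placement that is order-optimal at $z_{\max}$.

\begin{example}
Let $K=1001$ and $k=10$, so that $z_{\max}=100$. By \eqref{eq:wan}, a placement designed for $z=100$ achieves the rate $1/1001$, and a placement designed for $z=2$ achieves a rate below $89$. The scheme of \cite{SR} achieves $1/1001$ and $490.5$ respectively. Suppose that $\R_\M(100)\le10/1001$. Then $\sigma\le1$ by \eqref{eq:lb1}, and \eqref{eq:lb2} with $m=10$ gives $\R_\M(2)\ge\frac{100}{1001}f(80.1)>324$.
\end{example}

\subsection{Comparison with the schemes in \cite{RK,CWLZC,RK2,WWCC}}
These schemes use a separated placement. When $z$ is unknown, one could use the $z_0$-separated placement for a well-chosen $z_0$. The choice $z_0=1$ gives the placement of \cite{MN}. The following result is proved in Appendix C.

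\begin{thm}\label{thm4}
In the setting of Theorem \ref{thm1}, for every $z_0\in[\lfloor q\rfloor]$, the loss of the $z_0$-separated placement is at least $10^{-4}\min\{k,A/\sqrt\Lambda\}$ at $z_1$ or at $z_2$.
\end{thm}

So, for $z_2\le q-1$, these placements have exponent at least $1$ in place of the $2/3$ of Corollary \ref{cor1}. For instance, let $z_1=1$, $z_2=\lfloor q\rfloor-1$, $k\ge q\ge3$ and $\gcd(k,K)=1$. Then $\M_{cyc}$ and all the separated placements have a worst-case loss of order at least $q$, while ours is of order $q^{2/3}$.

\section{Placement and Delivery Scheme}
\label{sec3}
In this section we give the scheme for Theorem \ref{thm3}.

\subsection{Placement Scheme}
The placement $\M_{cyc}$ stores sub-file $j$ in the caches with indices $\lfloor j/k+iq\rfloor$, $i\in[0,k-1]$. We perturb these equally spaced positions in two ways. A \emph{fine layer} moves each copy separately by a short distance. Each of $r$ \emph{coarse layers} moves long runs of copies by a long distance, while changing the spacing only slightly.

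For each $D\in\{D_1,\ldots,D_r\}$, define a coarse layer as follows. Put
\[
b=\min\left\{D+3s,\frac{q+3s}2\right\},\quad\delta=\frac b{\lceil b\rceil},\quad\ell=\left\lceil\frac{2br}s\right\rceil,\quad G=2\max\left\{1,\left\lfloor\frac k{2\ell}\right\rfloor\right\}.
\]
Then $G$ is even and $G\le k$. For $g\in\mathbb Z$, let $i_g=\lfloor gk/G\rfloor$, and call $[i_g,i_{g+1}]$ the $g$th \emph{segment}. The layer has $G$ parameters $\theta_g\in\{0,\delta,\ldots,2b-\delta\}$, indexed modulo $G$. On the $g$th segment, define
\begin{equation}\label{eq:phi}
\phi(i)=\theta_g+\frac{i_{g+1}-i}{i_{g+1}-i_g}\,\theta_{g-1}+\frac{i-i_g}{i_{g+1}-i_g}\,\theta_{g+1}.
\end{equation}
These definitions agree at the common endpoints, and $\phi$ has period $k$. If $G=2$, then $\phi$ is constant. If $G\ge4$, then $i_{g+1}-i_g\ge\ell$. In both cases
\begin{equation}\label{eq:slope}
|\phi(i+1)-\phi(i)|\le 2b/\ell\le s/r .
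\end{equation}
A segment has at most $m=\lceil k/G\rceil+1$ elements. Since $G\ge2$ and $k\ge2$, we have $m\le k$. Since $k/G<2\ell$ and $b\le4D$, we also have $m\le2\ell+1\le16rD/s+3$. Hence
\begin{equation}\label{eq:m}
m\le\min\{k,19rD/s\}.
\end{equation}

The fine layer has $k$ parameters $\xi_i\in\{0,1\}$, indexed modulo $k$. Let $\phi_1,\ldots,\phi_r$ be the functions of the coarse layers. Choose a positive integer $Q$ such that $q$, $2s$ and all the possible values of the $\phi_j$ are multiples of $1/Q$. The last parameter is a rotation $\tau\in\{0,\frac1Q,\ldots,K-\frac1Q\}$.

Each file is split into equal sub-files, one for every choice of all the parameters. For a given choice, put
\begin{equation}\label{eq:x}
x_i=\tau+iq+2s\,\xi_i+\sum_{j=1}^r\phi_j(i),\qquad i\in\mathbb Z .
\end{equation}
Then $x_{i+k}=x_i+K$, and $|x_{i+1}-x_i-q|\le3s$ by \eqref{eq:slope}. The corresponding sub-file of every file is stored in the caches $C_{\lfloor x_i\rfloor}$, $i\in[0,k-1]$.

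We use the following \emph{rotation property}. Let $I$ be a half-open interval whose length $L$ is a multiple of $1/Q$. Then $\tau+I$ meets a given residue class $\alpha+K\mathbb Z$ for at most a fraction $L/K$ of the values of $\tau$. Applied to the $k$ intervals $(x_i-1,x_i]$, this shows that a cache stores at most a fraction $k/K$ of each file. So the memory constraint holds.

\subsection{Delivery Scheme}
Once $z$ is known, the server partitions the sub-file indices into \emph{boxes}, by fixing some parameters and letting the others vary. It then applies the following lemma. The XOR pattern in it is that of the partition construction of \cite{YCTC}. The compression by an MDS code is the idea of \cite{BK}, which was used for multi-access networks in \cite{RK,CWLZC}.

\begin{lem}\label{lem1}
Let the sub-file indices be partitioned into boxes, each identified with $[0,P-1]^t$. Assume the following.
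\begin{itemize}
\item For each box, coordinate $g$ and value $v$, there is a set $\V_{g,v}$ of at most $J$ users, each of which has all the sub-files of the box whose $g$th coordinate is $v$.
\item Each of the $K$ users has the whole box for all but at most a fraction $\beta$ of the boxes.
\end{itemize}
Then a message of rate at most $\beta J(P-1)$ gives, for every box, each user in $\bigcup_{g,v}\V_{g,v}$ all the sub-files of its demanded file in that box.
\end{lem}
\begin{proof}
Fix a box. List $\V_{g,v}$ as $u(g,v,1),\ldots,u(g,v,J)$, padding with dummy users that demand the zero file. Let $\mathbf 1_g$ be the $g$th unit vector. For $\mathbf v\in[0,P-1]^t$, $j\in[J]$ and $e\in[P-1]$, form the coded symbol
\[
T_{\mathbf v,j,e}=\bigoplus_gW^{d(u(g,v_g,j))}_{(\mathbf v+e\mathbf 1_g)\bmod P}.
\]
The user $u(g,v_g,j)$ has every term other than the $g$th, since the index of such a term has $g$th coordinate $v_g$. So it obtains the $g$th term. As $e$ and the other coordinates of $\mathbf v$ vary, it obtains all the sub-files that it needs in the box.

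If each file has $F$ sub-files, there are $J(P-1)F$ coded symbols over all the boxes. Each user can compute all but at most $\lfloor\beta J(P-1)F\rfloor$ of them from its caches. The server encodes the coded symbols with a systematic MDS code over a large field of characteristic two, and sends that many parity symbols. Every user then recovers all the coded symbols.
\end{proof}

The boxes are chosen as follows, where $h=\Delta_z+3s$. In the last two rows, $b$, $m$ and $\theta_g$ belong to a coarse layer with $D\ge\Delta_z$. These two cases use two rounds, one for even $g$ and one for odd $g$.
\begin{center}
\begin{tabular}{|l|l|c|c|c|}
\hline
Case & What varies in a box & $P$ & $J$ & $\beta$\\\hline\hline
$\Delta_z\le s$ & all the $\xi_i$ & $2$ & $\lceil2s\rceil$ & $4\gamma s$\\\hline
$\Delta_z\le D$, $z\ge b$ & the $\theta_g$ of one parity, each between two values at distance $b$ & $2$ & $m\lceil h\rceil$ & $4\gamma h$\\\hline
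$\Delta_z\le D$, $z<b$ & the $\theta_g$ of one parity, each over all its values & $2\lceil b\rceil$ & $m$ & $1$\\\hline
\end{tabular}
\end{center}
Appendix A defines the sets $\V_{g,v}$, verifies the table and derives \eqref{eq:ub1} and \eqref{eq:ub2}.

\begin{example}
Let $K=8$, $k=2$, $s=1$, $r=0$ and $z=3$. In the box $\tau=0$, the sub-files $W_{00},W_{10},W_{01},W_{11}$ are stored in the caches with indices $\{0,4\},\{2,4\},\{0,6\},\{2,6\}$ respectively. The users $U_0$ and $U_4$ have the whole box. The sets are $\V_{0,0}=\{U_7,U_6\}$, $\V_{0,1}=\{U_1,U_2\}$, $\V_{1,0}=\{U_3,U_2\}$ and $\V_{1,1}=\{U_5,U_6\}$. The coded symbols with $j=1$ are
\[
W^{d(7)}_{10}\oplus W^{d(3)}_{01},\quad W^{d(1)}_{00}\oplus W^{d(3)}_{11},\quad W^{d(7)}_{11}\oplus W^{d(5)}_{00},\quad W^{d(1)}_{01}\oplus W^{d(5)}_{10}.
\]
They give each user of odd index its two missing sub-files. The symbol $W^{d(6)}_{10}\oplus W^{d(2)}_{01}$, which has $j=2$, serves $U_6$ and $U_2$.
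\end{example}

\subsection{On the simultaneously achievable rates}
Theorems \ref{thm2} and \ref{thm3} also apply to other objectives, such as the expected rate when $z$ is random. They show that a one-parameter family of curves describes approximately what uncoded placements can achieve. For $0<s\le q/3$, define
\[
\Gamma_s(z)=\begin{cases}\gamma f(s),&\Delta_z\le s,\\ \min\{k,\Delta_z/s\}\,\gamma f(\Delta_z),&\Delta_z>s.\end{cases}
\]

\begin{thm}\label{thm5}
For every uncoded placement $\M$ there is an $s\in(0,q/3]$ such that $\R_\M(z)\ge\frac2{27}\Gamma_s(z)$ for all $z\in[z_{\max}]$. Conversely, for every $s\in(0,q/3]$ and every nonempty $\mathcal Z\subseteq[z_{\max}]$, there is an uncoded placement $\M$ such that
\[
\R_\M(z)\le10^4\min\{|\mathcal Z|,\log_2(4q)\}\,\Gamma_s(z)\qquad\text{for all }z\in\mathcal Z .
\]
\end{thm}
\begin{proof}
If $0<\sigma\le q/3$, take $s=\sigma$ and use \eqref{eq:lb1} and \eqref{eq:lb3}. If $\sigma=0$, take $s=1/k^2$, which is less than every $\Delta_z$, and use \eqref{eq:lb3}. If $\sigma>q/3$, take $s=q/3$. Then $\Delta_z/s<3$, so \eqref{eq:lb1} and \eqref{eq:bench} give $\R_\M(z)\ge\Gamma_s(z)/3$.

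For the second part, first let $s$ be rational. Let $D_1,\ldots,D_r$ be the distinct numbers $2^{\lceil\log_2\Delta_z\rceil}$ with $z\in\mathcal Z$ and $\Delta_z>s$. Only $z_{\max}$ has $\Delta_z\le1$, so $r\le\min\{|\mathcal Z|,\log_2(4q)\}$. By Theorem \ref{thm3}, the rate at $z\in\mathcal Z$ is at most $16\Gamma_s(z)$ if $\Delta_z\le s$, and at most $16\cdot38r\cdot16\,\Gamma_s(z)=9728\,r\,\Gamma_s(z)$ otherwise. Since $\Gamma_s(z)$ is positive and continuous in $s$, an irrational $s$ can be replaced by a nearby rational one.
\end{proof}

This explains the exponent in Corollary \ref{cor1}. When $1\le\Delta_{z_2}\le s\le\Delta_{z_1}\le ks$, the curve $\Gamma_s$ has a loss of order $\Delta_{z_1}/s$ at $z_1$ and of order $(s/\Delta_{z_2})^2$ at $z_2$. When these two expressions are equal, their value is $(\Delta_{z_1}/\Delta_{z_2})^{2/3}$.

\subsection{Sub-packetization Level}
Our placement uses $KQ\,2^k\prod_{j=1}^r(2\lceil b_j\rceil)^{G_j}$ sub-files per file, where $b_j$ and $G_j$ belong to the $j$th coarse layer. This is exponential in $k$. When $k\le\Psi$, the placement $\M_{cyc}$, with only $K$ sub-files, already attains the order of the price.

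\section{Discussion}
\label{sec4}
We have determined the order of the rate loss caused by not knowing the access degree, under uncoded placement with $N\ge K$ and integer $K\gamma$. The consecutive cyclic placement attains this order when $k\le\Psi$, and a perturbation of it does so when $k>\Psi$.

The lower bound is informative for moderate parameters, as Example 1 shows. The constants in the upper bound are large, so the advantage that we prove for the new placement is asymptotic. It would be useful to reduce them, and to decide whether the logarithm in Theorem \ref{thm5} is needed. Our lower bound relies on the placement being uncoded, and we make no claim about coded placement.

\section*{Appendix A\\Proof of Correctness of the Delivery Scheme}
We identify users with integers modulo $K$. Fix a sub-file, with the positions \eqref{eq:x}. The user $\alpha$ has this sub-file if $\alpha\in(x_i-z,x_i]$ for some $i$. We then say that copy $i$ \emph{covers} $\alpha$. If no copy covers $\alpha$, choose $i$ with $x_i<\alpha\le x_{i+1}$. Then $\alpha$ lies in the \emph{hole}
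\[
H_i=(x_i,\ x_{i+1}-z],
\]
whose length is at most $h=\Delta_z+3s$.

\subsection*{A. Proof of \eqref{eq:ub1}}
Let $\Delta_z\le s$. Then $z\ge q-s\ge2s$. A box fixes all the parameters except the $\xi_i$, so $y_i=x_i-2s\xi_i$ is constant on it. Let $\V_{i,0}$ be the set of users in $(y_i-z,y_i-z+2s]$, and let $\V_{i,1}$ be the set of users in $(y_i,y_i+2s]$. Since $2s\le z$, copy $i$ covers $\V_{i,v}$ whenever $\xi_i=v$. It always covers $(y_i-z+2s,y_i]$.

By \eqref{eq:slope}, $y_{i+1}-z\le y_i+\Delta_z+s\le y_i+2s$. So the intervals $(y_i-z,y_i+2s]$ cover the real line. Therefore a user outside all the sets $\V_{i,v}$ has the whole box. We can take $J=\lceil2s\rceil$ and, by the rotation property, $\beta=4sk/K$. Lemma \ref{lem1} now serves all the users at a rate of at most $4\gamma s\lceil2s\rceil\le16\gamma f(s)$.

\subsection*{B. Proof of \eqref{eq:ub2}}
Consider a coarse layer with $D\ge\Delta_z$. The holes $H_i$ with $i_g\le i<i_{g+1}$ are called the holes of segment $g$. In round $\epsilon\in\{0,1\}$, the segments with $g\equiv\epsilon\pmod2$ are \emph{active}. This is well defined since $G$ is even. In each round, we deliver to every user all the sub-files for which it lies in a hole of an active segment. The two rounds together then deliver all the missing sub-files.

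Within a box, only the parameters $\theta_g$ of the active segments vary. By \eqref{eq:phi}, if $i$ lies in an active segment $g$, then $x_i-\theta_g$ is constant on the box. So the copies and the holes of an active segment are translated together by $\theta_g$, and they depend on no other coordinate of the box.

{\it Case (i): $z\ge b$.} We first note that $h\le b$. This is clear if $b=D+3s$. Otherwise $2b=q+3s$, and $h=2b-z\le b$.

Partition the values of $\theta_g$ into the pairs $\{\theta,\theta+b\}$, where $\theta\in\{0,\delta,\ldots,b-\delta\}$. A box fixes one pair for each active $g$, and its coordinate $v_g\in\{0,1\}$ selects $\theta_g=\theta+bv_g$. Let $\V_{g,v}$ be the set of users that lie in a hole of segment $g$ when $v_g=1-v$. It has at most $m\lceil h\rceil$ elements.

Suppose that $\alpha\in H_i$. Since $h\le b\le z$,
\begin{align*}
x_i+b-z\le x_i&<\alpha\le x_i+h\le x_i+b,\\
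x_{i+1}-b-z\le x_{i+1}-z-h&<\alpha\le x_{i+1}-z\le x_{i+1}-b .
\end{align*}
By the first line, copy $i$ covers $\alpha$ after $\theta_g$ is raised by $b$. By the second line, copy $i+1$ covers $\alpha$ after $\theta_g$ is lowered by $b$. Hence every user of $\V_{g,v}$ has all the sub-files of the box with $v_g=v$.

By \eqref{eq:phi}, each of the holes $H_0,\ldots,H_{k-1}$, whether its segment is active or not, depends on at most two coordinates of the box. So it takes at most four values on the box. A user outside these at most $4k$ intervals has the whole box, and the rotation property gives $\beta=4\gamma h$. By Lemma \ref{lem1}, the two rounds have a total rate of at most $8m\gamma h\lceil h\rceil$.

{\it Case (ii): $z<b$.} If $b=D+3s$, then $2b>h+z=q+3s$, contrary to the definition of $b$. So $2b=q+3s=h+z$, and hence $h>b>q/2$.

A box lets each active $\theta_g=v_g\delta$ take all its $P=2\lceil b\rceil$ values. For $i$ in an active segment $g$, put $y_i=x_i-\theta_g$, and let
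\[
\V_{g,v}=\{\lfloor y_i+v\delta\rfloor:\ i\in[i_g,i_{g+1}]\}.
\]
This set has at most $m$ users. When $v_g=v$, each of them finds the sub-file in the first cache that it reads.

Since $\delta\le1$, the numbers $\lfloor y_i+v\delta\rfloor$, $v\in[0,P-1]$, include all the integers in $(y_i-1,y_i+2b-\delta]$. For $i_g\le i<i_{g+1}$ we have $y_{i+1}-y_i\le q+3s=2b$, so $y_{i+1}-1\le y_i+2b-\delta$. Thus $\bigcup_v\V_{g,v}$ contains all the integers in $(y_i-1,y_{i+1}+2b-\delta]$. This interval contains $H_i$ for every value of $\theta_g$, so all the required users are served. By Lemma \ref{lem1} with $\beta=1$, the two rounds have a total rate of at most $4m\lceil b\rceil$. Since $b<h$ and $2\gamma h>1$, this is at most $8m\gamma h\lceil h\rceil$.

In both cases the rate is at most $16m\gamma f(h)$. Together with \eqref{eq:m}, this completes the proof of Theorem \ref{thm3}.\hfill$\square$

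\section*{Appendix B\\Proof of Theorem \ref{thm2}}
Choose a bit of the library uniformly at random. Let $\mathcal T\subseteq\mathbb Z$ be the set of integers $c$ such that $C_c$ stores this bit. The set $\mathcal T$ has period $K$, and the expected number of its elements in a period is at most $k$. We start from the acyclic index coding bound \cite{BBJK}, in the form used for caching in \cite{WTP,YMA}.

\begin{lem}\label{lem2}
For any distinct users $\alpha_1,\ldots,\alpha_n$,
\[
\R_\M(z)\ge\sum_{i=1}^n\Pr\Big(\mathcal T\cap\bigcup_{j\le i}[\alpha_j,\alpha_j+z-1]=\emptyset\Big).
\]
\end{lem}
\begin{proof}
Let the demands be distinct. Let $E_i$ be the set of bits of $W^{d(\alpha_i)}$ that none of $\alpha_1,\ldots,\alpha_i$ has. The caches of $\alpha_i$ contain no bit of $E_i,\ldots,E_n$. So a decoder that knows the message and all the bits outside $\bigcup_iE_i$ can recover $E_1,\ldots,E_n$ in turn. Hence the message has at least $\sum_i|E_i|$ bits. Averaging over all the vectors of distinct demands gives the claim.
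\end{proof}

Let $\tau$ be uniform on $[0,K)$ and independent of $\mathcal T$. For an interval $I$, put $\nu(I)=|\mathcal T\cap(\tau+I)|$. The law of $\nu$ is invariant under translations, and $\E\,\nu(I)\le\gamma L$ if $I$ has length $L$. Define
\[
\pi_m(y)=\Pr\big(\nu([jq,jq+y))=0\text{ for all }j\in[0,m-1]\big),\qquad\sigma=q\,\pi_1(q).
\]
Then $0\le\sigma\le q$. The function $\pi_1$ is non-increasing, $\pi_1(0)=1$, and
\begin{equation}\label{eq:lip}
\pi_1(y+t)\ge\pi_1(y)-\gamma t\qquad\text{for }y,t\ge0 .
\end{equation}
The next lemma is the main step. It says that, when $\sigma$ is small, an interval without a copy is likely to be followed by others at distances $q,2q,\ldots$.

\begin{lem}\label{lem3}
For $0\le y\le q$ and $m\ge1$, we have $\pi_m(y)\ge\gamma\big(q-y-2(m-1)\sigma\big)$.
\end{lem}
\begin{proof}
Let $X=\nu([0,q))$. We have $1\ge\E X\ge1-\Pr(X=0)+\Pr(X\ge2)$. So
\[
\Pr(X\ge2)\le\Pr(X=0)=\gamma\sigma .
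\]
Suppose that $\nu([0,y))=0$ and $\nu([q,q+y))>0$. If $\nu([y,q))=0$, then $\nu([0,q))=0$. Otherwise $\nu([y,y+q))\ge2$. Hence this event has probability at most $2\gamma\sigma$, and so does each of its translates. By \eqref{eq:lip}, $\nu([0,y))=0$ with probability at least $1-\gamma y$. Subtracting the probabilities of $m-1$ translates gives the claim.
\end{proof}

To prove \eqref{eq:lb1}, apply Lemma \ref{lem2} to the users $\lceil\tau\rceil+i$, $i\in[0,K-1]$, and average over $\tau$. Since $z<q$ and $\sigma\le K$, we get from \eqref{eq:lip} and \eqref{eq:f} that
\[
\R_\M(z)\ge\sum_{i=0}^{K-1}\pi_1(z+i)\ge\sum_{i=0}^{K-1}\pi_1(q+i)\ge\gamma\sum_{i\ge0}(\sigma-i)_+\ge\gamma f(\sigma).
\]

To prove \eqref{eq:lb2}, consider the users $\lceil\tau+jq\rceil+i$ with $j\in[0,m-1]$ and $i\in[0,\lfloor\Delta_z\rfloor]$. Such a user lies in $\tau+[jq,(j+1)q)$, and $mq\le K$, so these users are distinct modulo $K$. List them in order of increasing $i$. The users listed up to a given value of $i$ read only caches in the intervals $\tau+[jq,jq+z+i)$. Applying Lemma \ref{lem2} and averaging over $\tau$ gives
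\begin{equation}\label{eq:win}
\R_\M(z)\ge m\sum_{i=0}^{\lfloor\Delta_z\rfloor}\pi_m(z+i).
\end{equation}
By Lemma \ref{lem3}, this is at least $m\gamma\sum_{i\ge0}(\Delta_z-2(m-1)\sigma-i)_+$. Now \eqref{eq:f} gives \eqref{eq:lb2}.\hfill$\square$

\section*{Appendix C\\Proof of Theorem \ref{thm4}}
We use the notation of Appendix B. Put $\eta=q-z_0$ and $V=\eta(\eta+1)$. Choose a sub-file and one of its $k$ copies $c_0\in[0,K-1]$ uniformly at random. Let $c_1<c_2<\cdots$ be the next elements of $\mathcal T$, and put $e_j=c_j-c_{j-1}-z_0$.

The vector $(e_1,\ldots,e_k)$ is uniform on the non-negative integer vectors with sum $k\eta$. So each $e_j$ has a beta-binomial law with mean $\eta$ and variance $\frac{k-1}{k+1}V$. The $e_j$ are exchangeable with a fixed sum, so their covariances are non-positive. Hence $S_j=c_j-c_0-jq$ has mean zero and variance at most $jV$. Also, by exchangeability, $S_j/(k-j)$ is a martingale for $j\in[0,k-1]$.

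{\it Loss at $z_2$:} The interval $\tau+[0,q)$ lies between $c_0$ and $c_1$ for a set of $\tau$ of length $(e_1-\eta)_+$. Hence $\sigma=\E(e_1-\eta)_+=\E(\eta-e_1)_+$. Let $\eta>0$. By Markov's inequality, $\Pr(e_1<2\eta)\ge1/2$. The probability $\Pr(e_1=t)$ is non-increasing in $t\ge0$, and $\lceil2\eta\rceil\le4\lceil\eta/2\rceil$. So $\Pr(e_1<\eta/2)\ge1/8$, and $\sigma\ge\eta/16$. This last bound also holds for $\eta=0$. By \eqref{eq:lb1} and \eqref{eq:bench}, the loss at $z_2$ is at least $V/(512\Lambda)$.

{\it Loss at $z_1$:} Let $\mu=\min\{k/2,A^2/(128V)\}$, with $\mu=k/2$ if $V=0$, and let $m=\lfloor\mu\rfloor$. Suppose that $m\ge1$. By the maximal inequality for martingales,
\[
\Pr\Big(\max_{j\le m}|S_j|>\frac A4\Big)\le\frac{16k^2}{A^2}\cdot\frac{mV}{(k-m)^2}\le\frac12 .
\]
Outside this event, let $\tau\in(c_0+A/4,c_0+A/2]$, taken modulo $K$. For each $j\in[0,m-1]$, the interval $\tau+[jq,jq+z_1+A/4)$ then lies strictly between $c_j$ and $c_{j+1}$. In particular $c_0<\tau<c_1$, so different copies $c_0$ give disjoint sets of $\tau$. Therefore
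\[
\pi_m(z_1+A/4)\ge\frac k2\cdot\frac A{4K}=\frac{\gamma A}8 .
\]
The terms with $i\le A/4$ in \eqref{eq:win} give $\R_\M(z_1)\ge m\gamma A^2/32$. Since $A>1$, we have $\R^*(z_1)\le2\gamma A^2$, so the loss at $z_1$ is at least $m/64$. This is trivially true for $m=0$ as well. The loss is also at least $1$, so it is at least $(m+1)/65\ge\mu/65$.

If $V\ge A\sqrt\Lambda$, the loss at $z_2$ is at least $A/(512\sqrt\Lambda)$. Otherwise, the loss at $z_1$ is at least $\min\{k,A/\sqrt\Lambda\}/8320$.\hfill$\square$

\end{document}
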